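# A sharp finite de Finetti theorem for beta-Jacobi and beta-Laguerre ensembles with general covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $\beta>0$, and let $a_1,a_2>\frac\beta2(m-1)$ and $a_1\ge\frac\beta2$. We attach an arbitrary covariance spectrum to the $m$-point beta-Jacobi ensemble and consider its total variation distance to the nearest mixture of beta-Wishart ensembles. We prove that the worst case over all spectra has order $\min\{1,a_1m/a_2\}$. As $a_2\to\infty$, uniformly in $m$ and $a_1$, this worst case differs by $o(1)$ from the distance between $(a_1+a_2)\chi^2_d$ and $a_2\chi^2_d$, where $d=m+\beta m(m-1)/2$. When $a_1m/a_2$ is bounded, the ordinary beta-Jacobi ensemble attains it up to $o(1)$.

## 1. Introduction

We compare probability measures $P$ and $Q$ in two ways:

(1) by total variation, $\|P-Q\|_{\rm TV}=2\sup_A|P(A)-Q(A)|$;

(2) by the Kullback–Leibler distance, $D_{\rm KL}(P\|Q)=\int\log\frac{dP}{dQ}\,dP$.

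Fix $\beta>0$ and put
$$\eta=\frac\beta2,\qquad r=1+\eta(m-1),\qquad a=a_1+a_2,\qquad \sigma=\frac{a_1m}{a_2}.$$
We always assume that
$$a_1,a_2>\eta(m-1)\qquad\text{and}\qquad a_1\ge\eta. \tag{1.1}$$
The last condition is automatic for $m\ge2$, and (1.1) implies $a_1\ge\eta m/2$. Positive constants $c,C$ depend only on $\beta$. Random configurations are listed in increasing order.

The beta-Jacobi ensemble $\lambda\in[0,1]^m$ and the beta-Laguerre ensemble $\mu\in[0,\infty)^m$ have densities proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|^\beta\prod_i\lambda_i^{a_1-r}(1-\lambda_i)^{a_2-r}
\qquad\text{and}\qquad
\prod_{i<j}|\mu_i-\mu_j|^\beta\prod_i\mu_i^{a_1-r}e^{-\mu_i/2}.$$
Jiang [9] approximated the first by the second when $a_1$ and $m$ are comparable and $o(\sqrt{a_2})$. For blocks of Haar orthogonal matrices, Jiang and Ma [10] and Stewart [16] reached the condition $\sigma\to0$. Ma and Shen [13] then showed for every $\beta$ that the distance between $2a\lambda$ and $\mu$ vanishes if $\sigma\to0$, and does not if $\sigma$ has a positive limit.

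For $\beta=1$, this approximation is the main step in the finite de Finetti theorems of Diaconis and Freedman [3] and of Diaconis, Eaton and Lauritzen [2]. They say that a few rows of a left-rotation-invariant matrix are close to a *mixture* of Gaussian samples with unknown covariance. We ask whether such a theorem holds for every $\beta$, what its exact error is, and whether the beta-Jacobi ensemble is its worst case.

To formulate this, let $P_\kappa$ be the Jack polynomial with parameter $1/\eta$, and let $[b]_\kappa=\prod_i(b-\eta(i-1))_{\kappa_i}$. For $x\in[0,\infty)^m$, let $J_x=J_x^{a_1,a_2}$ be the compactly supported law on $m$-point configurations with
$$\int P_\kappa\,dJ_x=P_\kappa(x)\frac{[a_1]_\kappa}{[a]_\kappa} \tag{1.2}$$
for all partitions $\kappa$ with at most $m$ parts. For $\alpha\in[0,\infty)^m$, let $L_\alpha$ be the weak limit of $J_{a\alpha}$ as $a_2\to\infty$. Both are constructed in Lemma 2.1. The law $L_\alpha$ is the beta-Wishart ensemble with general covariance of [4, 5]. With $\mathbf 1=(1,\dots,1)$, Kadell's integral [11] says that $J_{\mathbf 1}=\mathcal L(\lambda)$, and hence $L_{2\cdot\mathbf 1}=\mathcal L(\mu)$.

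For $\beta=1,2,4$, take a left-invariant $n\times m$ matrix whose Gram matrix has spectrum $x$, and set $a_1=\eta n_1$, $a=\eta n$. Then $J_x$ is the law of the spectrum of the Gram matrix of its first $n_1$ rows. Independent Gaussian rows with covariance spectrum $\eta\alpha$ give $L_\alpha$ instead. The de Finetti error is therefore
$$\delta(x)=\inf_\pi\Big\|J_x-\int L_\alpha\,\pi(d\alpha)\Big\|_{\rm TV},\qquad \Delta=\sup_{x\in[0,\infty)^m}\delta(x),$$
where $\pi$ runs over all probability measures on $[0,\infty)^m$.

**Theorem 1.** *Assume (1.1).*

*(i) For every $x\in[0,\infty)^m$ we have $\|J_x-L_{x/a}\|_{\rm TV}\le C\sigma$. If $\sigma\le c$, then also $D_{\rm KL}(J_x\|L_{x/a})\le C\sigma^2$.*

*(ii) $\Delta\ge c\min\{1,\sigma\}$.*

**Theorem 2.** *Let $d=mr$ and $H=\|\mathcal L(a\chi^2_d)-\mathcal L(a_2\chi^2_d)\|_{\rm TV}$. Then*
$$\Delta-H\to0\qquad\text{as }a_2\to\infty,$$
*uniformly in $m$ and $a_1$ satisfying (1.1). If $\sigma$ stays bounded, then also $\delta(\mathbf 1)-H\to0$.*

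Passing to subsequences reduces Theorem 2 to the extremes $\sigma\to0$ and $\sigma\to\infty$ and to two critical regimes:

- **A1.** $m$ is fixed and $a_1/a\to\gamma\in(0,1)$.
- **A2.** $m\to\infty$ and $\sigma\to\sigma_0\in(0,\infty)$.

Let $\Phi$ be the standard normal distribution function. Under **A2**, the local limit theorem for $\chi^2_d$ gives
$$H\to4\Phi\big(\sqrt\beta\,\sigma_0/4\big)-2. \tag{1.3}$$
This is the number $\mathbb E|e^\xi-1|$, with $\xi\sim N(-\beta\sigma_0^2/8,\beta\sigma_0^2/4)$, that appears as the lower bound in [13]. Theorem 2 says that no mixture of covariances lowers it and no choice of $x$ raises it. The upper bound under **A2** comes from the following estimate, which also records the dependence on $x$.

**Proposition 1.** *Assume **A2**. Let $0<x_1\le\dots\le x_m$ satisfy $\frac2{m^2}\sum_{l<j}(x_l/x_j)^2\to\theta\in[0,1]$. Define $\alpha$ by*
$$\alpha_1+\dots+\alpha_j=\frac{x_1+\dots+x_j}{a-\eta(m-j)},\qquad1\le j\le m. \tag{1.4}$$
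*Then $\limsup\|J_x-L_\alpha\|_{\rm TV}\le4\Phi(\sqrt{\beta\theta}\,\sigma_0/4)-2$.*

Rows and columns can also be removed together. Let $1\le q\le p\le n-q$ be integers and $x\in[0,\infty)^n$. Let $\mathsf C^n_x$ be the compactly supported $q$-point law with Jack moments $P_\kappa(x)[\eta p]_\kappa[\eta q]_\kappa/[\eta n]_\kappa^2$. For $\beta=1,2,4$ it describes the squared singular values of the $p\times q$ corner of $U\operatorname{diag}(\sqrt x)V$, with $U,V$ independent Haar matrices.

**Corollary 1.** *For every $\beta>0$, the weak limit $\mathsf G_x=\lim_{N\to\infty}\mathsf C^N_{((N/n)^2x,\,0,\dots,0)}$ exists, and $\|\mathsf C^n_x-\mathsf G_x\|_{\rm TV}\le Cpq/n$.*

**Remark 1.1.** For $\beta=1,2,4$, Theorem 1(i) reduces to $x=\mathbf 1$ by multiplying both matrices by $\operatorname{diag}(\sqrt x)$. For general $\beta$, that step would need the conjectured positivity of beta-multiplication (see Gorin and Marcus [7]), which we do not use.

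Assiotis and Najnudel [1] proved the infinite de Finetti theorem for the orbital beta process, without rates. Meckes and Meckes [14] gave Gaussian approximations in Wasserstein distance for corners when $\beta=1,2$. The case $m=1$ of our problem goes back to [3]. For growing $m$, we know of no earlier form of Theorem 1(ii) or Theorem 2, even when $\beta=1$.

The proofs avoid the eigenvalue densities. We build $J_x$ and $L_\alpha$ by the same $m$-step recursion, inserting one covariance eigenvalue at a time, and compare the inputs of the two recursions. This comparison is asymptotically sharp at $x=\mathbf 1$. The lower bounds come from two statistics that no choice of covariance can make stochastically smaller, exactly for one and asymptotically for the other.

The paper is arranged as follows.

**Section 2:** preliminaries.

**Section 3:** proof of Proposition 1.

**Section 4:** proofs of Theorems 1 and 2 and of Corollary 1.

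**Section 5:** an appendix with two Gamma function computations.

## 2. Preliminaries

We write $p_k(y)=\sum_iy_i^k$. The digamma function $\psi$ satisfies
$$\psi(t)\le\log t-\frac1{2t},\qquad \frac1t+\frac1{2t^2}\le\psi'(t)\le\frac1t+\frac1{t^2}\qquad(t>0). \tag{2.1}$$

### 2.1. On the construction of $J_x$ and $L_\alpha$

For $1\le i\le j\le m$ put
$$\eta_{ji}=\eta\ \ (i<j),\qquad \eta_{jj}=a_1-\eta(j-1),\qquad D_j=a_2-\eta(m-j),\qquad A_j=a_1+D_j.$$
These numbers are positive, and $\sum_i\eta_{ji}=a_1$. Let the $g_{ji}$ be independent Gamma variables with shapes $\eta_{ji}$ and scale one. Independently for each $j$, let
$$(w_{j1},\dots,w_{jj},w_{j0})\sim\operatorname{Dir}(\eta_{j1},\dots,\eta_{jj},D_j).$$

Start from the empty configuration $Y_0$. Given $Y_{j-1}$, put $(y_{j1},\dots,y_{jj})=(Y_{j-1},0)$. Given also an *input* $\rho_j\in\mathbb R^j$, let $Y_j$ consist of the zeros of
$$\prod_{i=1}^j(z-y_{ji})\cdot\Big(1-\sum_{i=1}^j\frac{\rho_{ji}}{z-y_{ji}}\Big). \tag{2.2}$$
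This is the characteristic polynomial of $\operatorname{diag}(y_j)+\rho_j\mathbf 1^{\mathsf T}$. Therefore
$$\begin{aligned}
p_1(Y_j)&=p_1(Y_{j-1})+\sum_i\rho_{ji},\qquad\qquad \prod_iY_{j,i}=\rho_{jj}\prod_iY_{j-1,i},\\
p_2(Y_j)&=p_2(Y_{j-1})+2\sum_i\rho_{ji}y_{ji}+\Big(\sum_i\rho_{ji}\Big)^2.
\end{aligned}\tag{2.3}$$
Such recursions were developed by Forrester and Rains [6], and part (b) below is the model of [4, 5].

**Lemma 2.1.** *Let the coordinates of $x,\alpha\in[0,\infty)^m$ be in any order.*

*(a) If $\rho_{ji}=w_{ji}(x_j-y_{ji})$, then $Y_m\in[0,\max x]^m$ and its law satisfies (1.2).*

*(b) If $\rho_{ji}=\alpha_jg_{ji}$, then the law of $Y_m$ is the weak limit of $J_{a\alpha}$ as $a_2\to\infty$.*

*Proof.* In case (a), the polynomial (2.2) equals
$$(z-x_j)\prod_i(z-y_{ji})\cdot\Big(\sum_i\frac{w_{ji}}{z-y_{ji}}+\frac{w_{j0}}{z-x_j}\Big). \tag{2.4}$$
So $Y_j$ is the spectrum of the compression of $\operatorname{diag}(y_j,x_j)$ to the hyperplane orthogonal to $\sqrt{w_j}$. This gives the stated support.

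For $v\in\mathbb R^n$, let $\Lambda^n_{n-1}(v,\cdot)$ be the Dixon–Anderson kernel. It is the law of the zeros of $\sum_iw_i\prod_{l\ne i}(z-v_l)$, with $w\sim\operatorname{Dir}(\eta,\dots,\eta)$. Let $\Lambda^n_M$ denote the iterates. We use the stability property $P_\kappa(v,0)=P_\kappa(v)$ and the integral formula of Okounkov and Olshanski [15, §6], which gives
$$\int P_\kappa(y)\,\Lambda^n_M(v,dy)=P_\kappa(v)\frac{[\eta M]_\kappa}{[\eta n]_\kappa} \tag{2.5}$$
for $\kappa$ with at most $M$ parts.

For $n>M$, $y\in\mathbb R^M$ and $t\in\mathbb R$, let $R_{n,t}(y,\cdot)$ be the law of the zeros of
$$\prod_i(z-y_i)\cdot\Big(1-\sum_i\frac{w_i(t-y_i)}{z-y_i}\Big),\qquad (w_1,\dots,w_M,w_0)\sim\operatorname{Dir}(\eta,\dots,\eta,\eta(n-M)).$$
We claim that for $v\in\mathbb R^{n-1}$,
$$\Lambda^n_M((v,t),\cdot)=\int\Lambda^{n-1}_M(v,dy)\,R_{n,t}(y,\cdot). \tag{2.6}$$
Both sides commute with translations, so take $t=0$. Applying $\Lambda^n_{n-1}$ to $(y,0,\dots,0)$ gives a sample of $R_{n,0}(y,\cdot)$ together with $n-M-1$ zeros. Hence $R_{n,0}$ multiplies $P_\kappa$ by $[\eta(n-1)]_\kappa/[\eta n]_\kappa$. By (2.5), the two sides of (2.6) have the same Jack moments. They are compactly supported, so they agree.

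Now let $a_1=\eta M$ and $a=\eta n$, with integers $M\ge m$ and $n-M\ge m$. Start from $n-m$ zeros and insert $x_1,\dots,x_m$ by (2.6). At step $j$ the current configuration is $Y_{j-1}$ together with $M-j+1$ zeros. The weights of these zeros merge into one weight with parameter $\eta_{jj}$. This is the recursion in (a), and (2.5) gives (1.2).

For fixed $x$, each step maps symmetric polynomials to symmetric polynomials whose coefficients are rational in $(a_1,a_2)$. Thus both sides of (1.2) are rational in $(a_1,a_2)$. They agree on a product of two infinite sets, so they agree for all admissible parameters.

For (b), note that $(aw_{ji})_{i\le j}$ converges in law to $(g_{ji})_{i\le j}$, and that zeros depend continuously on coefficients. $\square$

We record some consequences.

- Both laws are weakly continuous in $x$ and $\alpha$. Since the two distances are weakly lower semicontinuous, it is enough to prove our upper bounds for strictly positive $x$.
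- In (a), $Y_j$ has the $j$-point law $J^{a_1,D_j}_{(x_1,\dots,x_j)}$.
- If $x$ or $\alpha$ has exactly $k$ positive coordinates, the law is the corresponding $k$-point law padded with zeros. By (2.3) it has exactly $k$ positive points almost surely.

For the lower bounds, put
$$\underline\delta(x)=2\sup_A\Big(J_x(A)-\sup_\alpha L_\alpha(A)\Big)\le\delta(x),\qquad \underline\Delta(m,a_1,a_2)=\sup_x\underline\delta(x)\le\Delta.$$

**Lemma 2.2.** *If $k\le m$ and $a_2'>\eta(m-1)$, then*
$$\underline\Delta(k,a_1,a_2)\le\underline\Delta(m,a_1,a_2),\qquad \underline\Delta(m,a_1,a_2+a_2')\le\underline\Delta(m,a_1,a_2).$$

*Proof.* For the first inequality, pad $x$ and $A$ with zeros. Then $L_\alpha$ charges the padded event only if $\alpha$ has at most $k$ positive coordinates. For the second, (1.2) gives $J_x^{a_1,a_2+a_2'}=\int J_y^{a_1,a_2}\,J_x^{a,a_2'}(dy)$. $\square$

### 2.2. On Dirichlet and Gamma vectors

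The next lemma is proved in the appendix.

**Lemma 2.3.** *If $D_j\ge1$ and $s_1,\dots,s_j>0$, then*
$$D_{\rm KL}\Big(\mathcal L\big((s_iA_jw_{ji})_{i\le j}\big)\,\Big\|\,\mathcal L\big((g_{ji})_{i\le j}\big)\Big)\le\frac{a_1(a_1+1)}{2D_j^2}+\sum_i\eta_{ji}(s_i-1-\log s_i).$$

### 2.3. On configurations having law $L_\alpha$

Here we use the recursion of Lemma 2.1(b). The sums $S_j=\sum_ig_{ji}$ are independent Gamma variables of shape $a_1$.

Our first statistic is $W(y)=\sum_i(y_i-a_1\log y_i)$, with $W=+\infty$ if some $y_i=0$. For $\beta=1$, part (a) below is the unbiasedness of the modified likelihood ratio test, due to Sugiura and Nagao [17].

**Lemma 2.4.** *(a) For all $\alpha$ and all real $t$, $L_\alpha(W\le t)\le L_{\mathbf 1}(W\le t)$.*

*(b) If $\eta(m-1)\le a_1/2$, then $\widehat W=(W-\mathbb E_{L_{\mathbf 1}}W)/m$ satisfies $\mathbb E_{L_{\mathbf 1}}e^{|\widehat W|/4}\le C$.*

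*Proof.* For (a) we may assume that all $\alpha_j>0$. With $\varphi(u)=e^u-a_1u$, (2.3) gives
$$W(Y_m)=\sum_j\varphi(\log S_j+\log\alpha_j)-a_1\sum_j\log(g_{jj}/S_j).$$
The $2m$ summands are independent. The density of $\log S_j$ is proportional to $e^{-\varphi}$, so a sublevel set of $\varphi$ has at least the probability of any of its translates. Hence each term of the first sum is stochastically smallest at $\alpha_j=1$. Part (b) is proved in the appendix. $\square$

Our second statistic is quadratic. Define
$$\bar y_j=\frac1{a_1}\sum_i\eta_{ji}y_{ji}=\frac\eta{a_1}\sum_{l<j}\alpha_lS_l,\qquad X_j=\sum_ig_{ji}(y_{ji}-\bar y_j),\qquad V_j=p_2(Y_j)-\frac\eta{a_1}p_1(Y_j)^2.$$
The $X_j$ are martingale differences, with conditional variances
$$\sum_i\eta_{ji}(y_{ji}-\bar y_j)^2=\eta V_{j-1}. \tag{2.7}$$
By (2.3),
$$V_j=\Big(1-\frac\eta{a_1}\Big)\sum_{l\le j}\alpha_l^2S_l^2+M_j,\qquad M_j=2\sum_{l\le j}\alpha_lX_l. \tag{2.8}$$
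It follows that
$$\begin{gathered}
\mathbb EV_j=(a_1-\eta)(a_1+1)\sum_{l\le j}\alpha_l^2,\qquad
\mathbb EM_j^2=4\eta(a_1-\eta)(a_1+1)\sum_{k<l\le j}\alpha_k^2\alpha_l^2,\\
\operatorname{Var}V_j\le Ca_1^3\Big(\sum_{l\le j}\alpha_l^2\Big)^2.
\end{gathered}\tag{2.9}$$

**Lemma 2.5.** *Let $m\to\infty$. Let $c_j$ be deterministic, with $\max_{l<j}|c_j|\alpha_l=O(1/(ma_1))$, and put $Z=\sum_jc_jX_j$. If $\operatorname{Var}Z\to v$, then $Z\Rightarrow N(0,v)$. Moreover, in probability,*
$$\sum_j\eta c_j^2V_{j-1}\to v,\qquad \max_jc_j^2V_{j-1}\to0.$$

*Proof.* Note that $a_1\to\infty$. By (2.9), $c_j^2V_{j-1}$ has mean $O(1/m)$ and standard deviation $O(1/(m\sqrt{a_1}))$, uniformly in $j$. The triangle inequality in $L^2$ gives the first displayed limit. The bound $\sum_j\mathbb E(c_j^2V_{j-1})^2=O(1/m)$ gives the second.

For $j<m$ all shapes $\eta_{ji}$ are at least $\eta$. So the conditional fourth moment of $X_j$ is
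$$3(\eta V_{j-1})^2+6\sum_i\eta_{ji}(y_{ji}-\bar y_j)^4\le CV_{j-1}^2.$$
Thus $\sum_{j<m}\mathbb E(c_jX_j)^4=O(1/m)$. The last term $c_mX_m$ has variance $O(1/m)$. The martingale central limit theorem [8, Corollary 3.1] now applies. $\square$

In the spirit of the covariance test of Ledoit and Wolf [12], define
$$T(y)=\frac1{ma_1}\Big[p_2(y)-\frac\eta{a_1}p_1(y)^2-\Big(1-\frac\eta{a_1}\Big)\big(2a_1p_1(y)-ma_1^2\big)\Big]-1.$$

**Lemma 2.6.** *Let $m\to\infty$, and put $\zeta=a_1\|\alpha-\mathbf 1\|^2/m$, with the Euclidean norm. If $\zeta$ is bounded, then*
$$T(Y_m)=\zeta+\frac{M_m}{ma_1}+o_P(1),\qquad \frac{M_m}{ma_1}\Rightarrow N(0,\beta).$$
*If $\zeta\to\infty$, then $T(Y_m)\to+\infty$ in probability. Consequently, for each real $t$,*
$$\limsup_{m\to\infty}\ \sup_\alpha L_\alpha(T\le t)\le\Phi(t/\sqrt\beta). \tag{2.10}$$

*Proof.* By (2.8),
$$ma_1\big(T(Y_m)+1\big)=(1-\eta/a_1)B+M_m,\qquad B=\sum_j(\alpha_jS_j-a_1)^2.$$
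Suppose $\zeta$ is bounded. Since $m=O(a_1)$, we have $\|\alpha-\mathbf 1\|=O(1)$. So the $\alpha_j$ are bounded and $\|\alpha\|^2\sim m$. Then
$$\mathbb EB=a_1\|\alpha\|^2+ma_1\zeta,\qquad
\operatorname{Var}B\le C\sum_j\big(\alpha_j^4a_1^2+\alpha_j^2(\alpha_j-1)^2a_1^3\big)=O(ma_1^2).$$
Hence $B/(ma_1)=1+\zeta+o_P(1)$. By (2.9), the variance of $M_m/(ma_1)$ tends to $2\eta=\beta$, and Lemma 2.5 gives its limit law.

Suppose $\zeta\to\infty$. Then $a_1\|\alpha\|^2\le2ma_1+2m\zeta=o(ma_1\zeta)$. We have
$$\sqrt B\ge\sqrt{ma_1\zeta}-\big\|(\alpha_j(S_j-a_1))_j\big\|,$$
and the last norm has mean square $a_1\|\alpha\|^2$. Also $(\mathbb EM_m^2)^{1/2}\le Ca_1\|\alpha\|^2$. Therefore $T(Y_m)+1\ge(1-o_P(1))\zeta$.

Every sequence of parameters has a subsequence in one of these two cases, which proves (2.10). $\square$

## 3. Proof of Proposition 1

Let $P$ and $Q$ be the laws of the input $(\rho_1,\dots,\rho_m)$ in parts (a) and (b) of Lemma 2.1. The output $Y_m$ is the same function of the input in both cases, so
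$$\|J_x-L_\alpha\|_{\rm TV}\le\|P-Q\|_{\rm TV}.$$

Under **A2** we have $a\sim a_2$ and $m/a\to0$. Put $b_j=\eta\sum_{l<j}\alpha_l$. From (1.4) and the ordering of $x$,
$$A_j\alpha_j=x_j-b_j,\qquad \alpha_j=\big(1+O(m/a)\big)\frac{x_j}a. \tag{3.1}$$
Set $c_j=1/(A_j\alpha_j)$ and $t_{ji}=c_j(y_{ji}-b_j)$. Under $P$ the inputs are
$$\rho_{ji}=\alpha_j(1-t_{ji})A_jw_{ji}.$$

**Step 1: estimates under $Q$.** The $c_j$ satisfy the hypothesis of Lemma 2.5. By (2.7), (2.9) and (3.1), the sum $Z=\sum_jc_jX_j$ has
$$\operatorname{Var}Z=(1+o(1))\frac{\eta a_1^2}{a^2}\sum_{l<j}\Big(\frac{x_l}{x_j}\Big)^2\to v:=\frac{\beta\theta\sigma_0^2}4.$$
Moreover,
$$\begin{aligned}
\sum_i\eta_{ji}t_{ji}^2&=\eta c_j^2V_{j-1}+a_1c_j^2(\bar y_j-b_j)^2,\\
\sum_i(g_{ji}-\eta_{ji})t_{ji}&=c_jX_j+c_j(S_j-a_1)(\bar y_j-b_j).
\end{aligned}$$
The last terms are negligible after summing over $j$, because
$$\sum_ja_1c_j^2\,\mathbb E(\bar y_j-b_j)^2=\eta^2\sum_{l<j}c_j^2\alpha_l^2=O(m^2/a^2)\to0.$$
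Hence Lemma 2.5 yields, in $Q$-probability,
$$\sum_{j,i}\eta_{ji}t_{ji}^2\to v,\qquad \sum_{j,i}(g_{ji}-\eta_{ji})t_{ji}-Z\to0,\qquad \max_{j,i}|t_{ji}|\to0. \tag{3.2}$$
For the last limit we used $\eta_{ji}=\eta$ when $i<j$, and $|t_{jj}|=c_jb_j=O(m/a)$.

**Step 2: a likelihood ratio.** Let $\tilde t_{ji}$ be $t_{ji}$ clipped to $[-\frac12,\frac12]$. Let $\tilde P$ be the law of the input generated by $\rho_{ji}=\alpha_j(1-\tilde t_{ji})g_{ji}$. Under $Q$,
$$\log\frac{d\tilde P}{dQ}=-\sum_{j,i}(g_{ji}-\eta_{ji})\frac{\tilde t_{ji}}{1-\tilde t_{ji}}-\sum_{j,i}\eta_{ji}\Big(\log(1-\tilde t_{ji})+\frac{\tilde t_{ji}}{1-\tilde t_{ji}}\Big).$$
By (3.2), the second sum tends to $v/2$. The first differs from $\sum(g_{ji}-\eta_{ji})t_{ji}$ by a martingale whose predictable quadratic variation tends to zero in probability. By Lenglart's inequality that martingale is $o_P(1)$. Thus
$$\log\frac{d\tilde P}{dQ}=-Z-\frac v2+o_P(1),\qquad Z\Rightarrow N(0,v). \tag{3.3}$$
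These likelihood ratios are nonnegative with mean one, and so is their weak limit. Hence they are uniformly integrable. It follows that
$$\|\tilde P-Q\|_{\rm TV}\to4\Phi(\sqrt v/2)-2.$$
It also follows that the event $E=\{\max|t_{ji}|>\frac12\}$ satisfies $\tilde P(E)\to0$.

**Step 3: return to $P$.** Let $P'$ be the law generated by $\rho_{ji}=\alpha_j(1-\tilde t_{ji})A_jw_{ji}$. The laws $P'$ and $\tilde P$ are the images of $(A_jw_{ji})$ and $(g_{ji})$ under the same map. Lemma 2.3 with $s_i=1$ gives
$$D_{\rm KL}(P'\|\tilde P)\le Cma_1^2/a_2^2=O(1/m).$$
By Pinsker's inequality, $\|P'-\tilde P\|_{\rm TV}\to0$, and so $P'(E)\to0$. The recursions for $P$ and $P'$ coincide until clipping occurs, so $\|P-P'\|_{\rm TV}\le2P'(E)$. Therefore
$$\|P-\tilde P\|_{\rm TV}\to0. \tag{3.4}$$
Together with Step 2, this proves the proposition. $\square$

## 4. Proofs of the theorems

### 4.1. Proof of (i) of Theorem 1

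We may assume that $\sigma\le\frac14\min\{1,\eta\}$, since the total variation bound is trivial otherwise. Then $a_2\ge\max\{4\eta m,4\}$, so $D_j\ge3a_2/4\ge3$.

Take $0<x_1\le\dots\le x_m$ and $\alpha=x/a$. Evaluating (2.4) at $z=x_j$ gives
$$\prod_i(x_j-Y_{j,i})=w_{j0}\,x_j\prod_i(x_j-Y_{j-1,i}). \tag{4.1}$$
By induction, $0\le y_{ji}<x_j$ almost surely. Given the past, the Jacobi input is $\rho_{ji}=\alpha_js_{ji}A_jw_{ji}$, where
$$s_{ji}=(1+\epsilon_j)\Big(1-\frac{y_{ji}}{x_j}\Big),\qquad \epsilon_j=\frac{\eta(m-j)}{A_j}.$$
Let $h(t)=-t-\log(1-t)$, which is increasing on $[0,1)$ and vanishes at $0$. Then
$$s_{ji}-1-\log s_{ji}\le\tfrac12\epsilon_j^2+h(y_{ji}/x_j).$$
Data processing, the chain rule and Lemma 2.3 give
$$D_{\rm KL}(J_x\|L_{x/a})\le\sum_{j=1}^m\Big[\frac{a_1(a_1+1)}{2D_j^2}+\frac{a_1\epsilon_j^2}2+\eta\,\mathbb E\sum_{i<j}h\Big(\frac{Y_{j-1,i}}{x_j}\Big)\Big]. \tag{4.2}$$
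The first two terms contribute at most $C(ma_1^2+m^3a_1)/a_2^2\le C\sigma^2$.

For the third term, keep the weights $w$ fixed. By the compression description in (2.4) and the min–max principle, each $Y_{j-1,i}$ is nondecreasing in $x_1,\dots,x_{j-1}$. So the expectation is largest when $x_1=\dots=x_j$. In that case, (4.1) and (1.2) with $\kappa=(1)$ show that for $j\ge2$ it equals
$$\sum_{l<j}\big(\psi(A_l)-\psi(D_l)\big)-\frac{(j-1)a_1}{A_{j-1}}
\le ma_1\Big(\frac1{D_1}+\frac1{D_1^2}-\frac1a\Big)\le C\frac{ma_1^2}{a_2^2}.$$
Here we used (2.1) and $a-D_1\le2a_1$. Summing over $j$ bounds (4.2) by $C\sigma^2$. Pinsker's inequality gives the total variation bound. $\square$

### 4.2. Proof of (ii) of Theorem 1

We show that $\underline\Delta\ge c\min\{1,\sigma\}$. Lemma 2.2 allows two reductions.

First, it suffices to treat $\sigma\le\varepsilon$ for a small constant $\varepsilon=\varepsilon(\beta)$. Indeed, if $\sigma>\varepsilon$, adding $a_2'=a_1m/\varepsilon$ to $a_2$ moves $\sigma$ into $[\varepsilon/2,\varepsilon]$. Second, after replacing $m$ by $\lceil m/2\rceil$, we may assume that $\eta(m-1)\le a_1/2$.

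Write $J=J_{a\mathbf 1}$ and $L=L_{\mathbf 1}$. Both give $p_1$ the mean $ma_1$. By the product formula in (2.3) and by (2.1),
$$\mathbb E_LW-\mathbb E_JW=a_1\sum_j\big(\log a-\psi(A_j)\big)\ge\frac{a_1}a\sum_j\Big(\eta(m-j)+\frac12\Big).$$
Hence, for some $c_1=c_1(\beta)>0$,
$$\mathbb E_L\widehat W-\mathbb E_J\widehat W\ge c_1\sigma. \tag{4.3}$$

We now truncate. Let $\widehat W_R$ be $\widehat W$ clipped to $[-R,R]$, and let $F$ be $\widehat W-\widehat W_R$ centered under $L$. By Lemma 2.4(b),
$$\mathbb E_L\big(F^2e^{|F|/8}\big)\le e_R,$$
where $e_R$ depends only on $R$ and $\beta$ and tends to zero as $R\to\infty$. For $0<s\le1/8$, the entropy inequality and part (i) give
$$-\mathbb E_JF\le\frac{D_{\rm KL}(J\|L)+\log\mathbb E_Le^{-sF}}s\le\frac{C\sigma^2}s+se_R.$$
Take $s=K\sigma$. Choose $K$ with $C/K\le c_1/4$, then $R$ with $Ke_R\le c_1/4$, and finally $\varepsilon\le1/(8K)$. With (4.3) we obtain
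$$\int_{-R}^R\big(J(\widehat W\le t)-L(\widehat W\le t)\big)\,dt=\mathbb E_L\widehat W_R-\mathbb E_J\widehat W_R\ge\frac{c_1\sigma}2.$$
For some $t$ the integrand is at least $c_1\sigma/(4R)$. By Lemma 2.4(a), the event $\{\widehat W\le t\}$ gives $\underline\delta(a\mathbf 1)\ge c_1\sigma/(2R)$. $\square$

### 4.3. Proof of Theorem 2

By scaling, $\delta(\mathbf 1)=\delta(a\mathbf 1)$. In each critical regime it is therefore enough to prove
$$\limsup\Delta\le\lim H\le\liminf\underline\delta(a\mathbf 1). \tag{4.4}$$

#### 4.3.1. Proof under A1

Take any sequence of spectra $0<x_1\le\dots\le x_m$, and put $\alpha=x/a$. Along a subsequence, $x_i/x_j\to\xi_{ij}\in[0,1]$ for all $i<j$. Rescale the inputs by setting
$$u_{ji}=\frac{\rho_{ji}}{\alpha_j}\quad(i<j),\qquad u_{jj}=\frac{\rho_{jj}/\alpha_j-a_1}{\sqrt{a_1}}.$$
Write $\Gamma(\eta,s)$ for the Gamma law with shape $\eta$ and scale $s$. In the Laguerre recursion, the law of $u$ converges in total variation to
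$$Q_\infty=\bigotimes_{i<j}\Gamma(\eta,1)\otimes N(0,1)^{\otimes m}.$$

In the Jacobi recursion, Stirling's formula and Scheffé's lemma show that
$$\Big(aw_{j1},\dots,aw_{j,j-1},\frac{aw_{jj}-a_1}{\sqrt{a_1}}\Big)$$
converges in total variation to $\Gamma(\eta,1)^{\otimes(j-1)}\otimes N(0,1-\gamma)$. By (1.2), the Jack moments of $Y_{j-1}/x_j$ converge to those of the point $(\gamma\xi_{ij})_{i<j}$. So $y_{ji}/x_j\to\gamma\xi_{ij}$ in probability. Since dilation is continuous in $L^1$, induction on $j$ shows that the law of $u$ converges in total variation to
$$P_\xi=\bigotimes_{i<j}\Gamma(\eta,1-\gamma\xi_{ij})\otimes N(0,1-\gamma)^{\otimes m}.$$

We claim that $\|P_\xi-Q_\infty\|_{\rm TV}$ is largest when all $\xi_{ij}=1$. For $\xi\in[0,1)$, consider the Markov kernel that sends $u$ to $\Gamma(\eta+\Pi,1-\xi)$, where $\Pi$ is Poisson with mean $\xi u/(1-\xi)$. Laplace transforms show that it maps $\Gamma(\eta,s)$ to $\Gamma(\eta,1-\xi+\xi s)$. Thus it fixes $\Gamma(\eta,1)$ and maps $\Gamma(\eta,1-\gamma)$ to $\Gamma(\eta,1-\gamma\xi)$. The claim follows by data processing.

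When all $\xi_{ij}=1$, the statistic
$$U=2\sum_{i<j}u_{ji}+\sum_ju_{jj}^2$$
is sufficient for the pair $(P_\xi,Q_\infty)$. Its two laws are those of $(1-\gamma)\chi^2_d$ and $\chi^2_d$. This proves the first inequality of (4.4).

For the second, take $x=a\mathbf 1$, so that $\alpha=\mathbf 1$ and all $\xi_{ij}=1$. In both recursions, (2.3) and Taylor's formula give
$$2\big(W(Y_m)-ma_1(1-\log a_1)\big)=U+o_P(1).$$
By Lemma 2.4(a),
$$\liminf\underline\delta(a\mathbf 1)\ge2\sup_t\big(\mathbb P((1-\gamma)\chi_d^2\le t)-\mathbb P(\chi_d^2\le t)\big).$$
The two chi-square laws have a monotone likelihood ratio, so the right side equals $\lim H$. $\square$

#### 4.3.2. Proof under A2

Every sequence of positive spectra has a subsequence to which Proposition 1 applies, with $\theta\le1$. Together with (1.3), this proves the first inequality of (4.4).

For the second, take $x=a\mathbf 1$ and use the notation of Section 3. Here $\theta=1$ and $\alpha_j=1+O(m/a)$. The parameter of Lemma 2.6 is therefore $\zeta=O(a_1m^2/a^2)\to0$. Also $c_j=(1+o(1))\alpha_j/a$ uniformly in $j$. Hence under $Q$,
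$$Z=\frac{M_m}{2a}+o_P(1)=\frac{\sigma_0}2T(Y_m)+o_P(1),\qquad T(Y_m)\Rightarrow N(0,\beta).$$
Now (3.3) reads
$$\log\frac{d\tilde P}{dQ}=-\frac{\sigma_0}2T(Y_m)-\frac{\beta\sigma_0^2}8+o_P(1).$$
By uniform integrability and (3.4), $T\Rightarrow N(-\beta\sigma_0/2,\beta)$ under $J_{a\mathbf 1}$. For the event $A=\{T\le-\beta\sigma_0/4\}$, this and (2.10) give
$$J_{a\mathbf 1}(A)\to\Phi\big(\sqrt\beta\,\sigma_0/4\big),\qquad \limsup\ \sup_\alpha L_\alpha(A)\le\Phi\big(-\sqrt\beta\,\sigma_0/4\big).$$
Twice the difference is the limit in (1.3), which proves (4.4). $\square$

#### 4.3.3. The two extremes

If $\sigma\to0$, then $\delta(\mathbf 1)\le\Delta\to0$ by Theorem 1. Also $H\to0$, since the Kullback–Leibler distance between the two chi-square laws is $O(d\,a_1^2/a_2^2)=O(\sigma^2)$.

Now let $\sigma\to\infty$. We may assume that $m$ is fixed or that $m\to\infty$. Since $a/a_2=1+\sigma/m$, we have $H\to2$. This is immediate for fixed $m$, and follows from Chebyshev's inequality when $m\to\infty$.

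Fix $K>0$ and put $a_2'=a_1m/K$. Eventually $a_2'>a_2>\eta(m-1)$, and $a_1m/(a_2+a_2')\to K$. Lemma 2.2 gives
$$\Delta\ge\underline\Delta(m,a_1,a_2+a_2').$$
The parameters on the right satisfy **A1** or **A2**. The lower limit supplied by (4.4) tends to $2$ as $K\to\infty$. Hence $\Delta\to2$, and Theorem 2 is proved. $\square$

### 4.4. Proof of Corollary 1

For $N\ge n$, define laws and kernels on $q$-point configurations by
$$\nu_N=\Lambda^N_q\big((Nx/n,0,\dots,0),\cdot\big),\qquad K_N(y,\cdot)=J^{\eta p,\,\eta(N-p)}_{Ny/n},\qquad K_\infty(y,\cdot)=L_{y/(\eta n)},$$
where $L$ is taken with $a_1=\eta p$. By (1.2) and (2.5),
$$\nu_NK_N=\mathsf C^N_{((N/n)^2x,\,0,\dots,0)},\qquad \nu_nK_N=\nu_NK_n. \tag{4.5}$$
In particular the laws $\mathsf C$ exist. Theorem 1(i) gives
$$\sup_y\|K_N(y,\cdot)-K_\infty(y,\cdot)\|_{\rm TV}\le Cpq/N,$$
the case $p>N/2$ being trivial.

Build $\nu_N$ from (2.6), inserting the zeros first. Only $n$ steps remain, and in each of them $\eta N(w_1,\dots,w_q)$ converges in law. Hence $\nu_N$ has a weak limit $\nu_\infty$. The kernels are weakly continuous, so letting $N\to\infty$ in (4.5) yields
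$$\mathsf G_x=\nu_\infty K_\infty,\qquad \nu_nK_\infty=\nu_\infty K_n.$$
Therefore
$$\|\mathsf C^n_x-\mathsf G_x\|_{\rm TV}\le\|\nu_nK_n-\nu_nK_\infty\|_{\rm TV}+\|\nu_\infty K_n-\nu_\infty K_\infty\|_{\rm TV}\le Cpq/n.\qquad\square$$

## 5. Appendix

**Proof of Lemma 2.3.** Write $A=A_j$ and $v_i=Aw_{ji}$, so that $\mathbb Ev_i=\eta_{ji}$. By a change of variables, multiplying the $v_i$ by $s_i$ adds exactly $\sum_i\eta_{ji}(s_i-1-\log s_i)$ to the Kullback–Leibler distance. So we may take all $s_i=1$. The density ratio is then
$$\frac{\Gamma(A)}{\Gamma(A-a_1)A^{a_1}}\Big(1-\frac{\sum_iv_i}A\Big)^{A-a_1-1}e^{\sum_iv_i}.$$
Its expected logarithm is $k(a_1)$, where
$$k(b)=\log\frac{\Gamma(A)}{\Gamma(A-b)A^b}+b-(A-b-1)\big(\psi(A)-\psi(A-b)\big).$$
We have $k(0)=0$. For $0\le b\le a_1$, put $D=A-b\ge D_j\ge1$. Then (2.1) gives
$$k'(b)=\psi(A)-\log A+1-(D-1)\psi'(D)\le\frac1{2D}-\frac1{2A}+\frac1{2D^2}\le\frac{a_1+1}{2D_j^2}.$$
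Integrating over $[0,a_1]$ finishes the proof. $\square$

**Proof of Lemma 2.4(b).** Under $L_{\mathbf 1}$, (2.3) gives $W=\sum_{j,i}g_{ji}-a_1\sum_j\log g_{jj}$. Hence, for $|s|\le1/4$,
$$\ell(s):=\log\mathbb Ee^{sW}=\sum_j\Big[\log\frac{\Gamma(\eta_{jj}-sa_1)}{\Gamma(\eta_{jj})}-a_1(1-s)\log(1-s)\Big].$$
By hypothesis, $\eta_{jj}-sa_1=a_1(1-s)-\eta(j-1)\ge a_1/4$. Using (2.1),
$$\ell''(s)=\sum_j\Big[a_1^2\psi'(\eta_{jj}-sa_1)-\frac{a_1}{1-s}\Big]\le\sum_j\Big(\frac{16}3\eta(j-1)+16\Big)\le Cm^2.$$
Thus $\ell(s)-s\ell'(0)\le Cm^2s^2$. Taking $s=\pm1/(4m)$ proves the claim. $\square$
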